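# On Flux Observation via Signal Injection under Unknown Magnetic Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The virtual output generated by a probing signal yields a linear regression for the fluxes of an unsaturated electromechanical system, and this regression contains no inductance [Yi *et al.*, 2018]. We ask whether the saturation curves can be dispensed with too. The systems considered have at least two windings, all driven and measured, known resistances and no permanent magnets. If saturation acts through a single unknown factor, one steered probing signal of period $\varepsilon$ gives a semiglobal flux observer with error $\mathcal O(\varepsilon)$, provided the flux keeps changing direction. Every other analytic saturation law defeats the usual virtual output, for trajectories that stay away from a null set, when geometry, scale and motion are unknown. Virtual outputs of higher order go further. If the flux is a sum of $r$ saturable paths with unknown positive definite inductance matrices and unknown smooth curves, it is determined by the current and the virtual outputs up to order $6r^2-r$ at one operating point. Order $4r-4$ is not enough. For $r=1$ the exact order is two, and the flux has a closed form.

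**Keywords:** Signal Injection; Virtual Outputs; Flux Observers; Magnetic Saturation.

## 1. Introduction

The fluxes of an electromechanical system (EMS) are rarely measured. Faraday's law gives their derivative, so the task of a flux observer is to find a constant of integration. This is normally done with a known relation between fluxes and currents, see *e.g.* [7].

A different route is taken in [1]. A high-frequency voltage injected along a vector $b$ produces a current ripple whose amplitude $y_v$ is a virtual output in the sense of [2]. If the energy is quadratic, the flux $x$ and the current $y$ satisfy
$$b^\top y=y_v^\top x, \tag{1}$$
whatever the inductances and the motion. Saturation destroys this identity. For that case, [1, Remarks R6 and R7] suggests nonlinear regressions and locally convergent observers.

The existing treatments of saturation need more information than (1) does. A parametric flux map is fitted to data in [4, 5]. In [6], which is the closest work, incremental inductances are measured by injection with the rotor locked, and are then integrated along a path in the current plane. In induction motors, the saliency created by saturation is used to locate the flux axis [8, 9], which relies on the isotropy of the machine. Virtual outputs of higher order are introduced in [3]. To the best of our knowledge, it has not been asked whether the virtual outputs *at the present operating point* determine the flux when neither the inductances nor the saturation curves are known.

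For one winding they do not, because a piece of a magnetization curve can be shifted without changing its slope or any higher derivative. This paper shows that the answer changes with two or more windings. There are three contributions.

- For the classical model with a single saturation factor [10], we give an observer that uses one probing signal and no magnetic parameter. It converges semiglobally when the direction of the flux varies persistently (Proposition 1).
- Among analytic saturation laws with unknown geometry, scale and motion, this is the only model for which such an observer can tolerate measurement errors of order $\varepsilon^2$. At a constant nonzero flux, only the unsaturated model allows it (Proposition 2).
- For any finite number of saturable paths with positive definite inductance matrices, finitely many virtual outputs determine the flux, with no excitation condition and no analyticity. We bound the required order from both sides (Propositions 3 and 4).

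Several ingredients are borrowed. The virtual output filter is that of [1]. Injection along an estimated axis is common in drives [9], and probing with a signal proportional to a state estimate appears in adaptive control [11]. Our excitation condition is the one used for localization from bearings [12]. The Wronskian count in Proposition 4 follows the method of [13] for sums of square roots of polynomials. The elimination of unknown functions by a differential operator is familiar from ridge functions [14].

Section 2 describes the model. The observer is presented in Section 3 and its converse in Section 4. Section 5 treats virtual outputs of higher order. Examples and conclusions are given in Sections 6 and 7.

**Notation.** For $a,b\in\mathbb R^n$ we set $a\wedge b:=ab^\top-ba^\top$. Its induced norm satisfies $|a\wedge b|^2=|a|^2|b|^2-(a^\top b)^2$. The operator $\nabla$ acts on the current. Smooth means $C^\infty$. The positive constants $c,C$ may change from line to line. They, and the constants in $\mathcal O(\cdot)$, are independent of $t$ and $\varepsilon$.

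## 2. Preliminaries

### 2.1 Model and virtual outputs

Up to a known scaling of inputs and outputs, the electrical part of the EMS in [1] is
$$\dot x=-Ry+u,\qquad x=\nabla H^*(y,q), \tag{2}$$
with $x,y,u\in\mathbb R^n$ and a known matrix $R=R^\top>0$. We assume throughout that $n\ge2$. We call $x$ the flux and $y$ the current, although some entries may be charges and voltages. The mechanical subsystem and its load are unknown, so the position $q(t)$ is treated as an unknown signal. It is always assumed to stay in a compact set.

A *co-energy* is a smooth function $W:\mathbb R^n\to\mathbb R$ with $\nabla W(0)=0$ and $\nabla^2W\ge cI$. A *device* is a smooth function $H^*$ such that $H^*(\cdot,q)$ is a co-energy for each $q$. The second equation in (2) then has a smooth global inverse $y=h(x,q)$. We write
$$\Lambda:=\nabla^2H^*,\qquad \Gamma:=\Lambda^{-1}=\partial_xh .$$

The virtual output of [1, 2] in the direction $b$ is $y_v=\Gamma b$. More generally, we call $\partial_x^kh$ the *virtual output of order $k$*. By the inverse function theorem, the current and the virtual outputs up to order $k$ are in smooth one-to-one correspondence with
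$$\mathcal D_k:=\big(y,\ \nabla^2H^*,\dots,\nabla^{k+1}H^*\big). \tag{3}$$
The flux $\nabla H^*$ is the derivative missing from this list.

### 2.2 Saturation models

We say that a co-energy *has $r$ paths* if
$$W(y)=\sum_{j=1}^rF_j\big(\tfrac12y^\top L_jy\big),\qquad L_j=L_j^\top>0, \tag{4}$$
with each $F_j$ smooth on $[0,\infty)$. The flux is then $\sum_jF_j'\,L_jy$. Thus each path has an inductance matrix $L_j$ and a saturation factor $F_j'$, which depends on its own magnetizing current. The case $r=1$, called *single-path*, is the model with a single saturation factor. A device has $r$ paths if (4) holds at each position, with $F_j$ and $L_j$ allowed to depend on $q$.

To express that the geometry and the size of a device are unknown, we use a second notion. Given a co-energy $W$, a device is *of type $W$* if
$$H^*(y,q)=\sigma(q)\,W\big(T(q)y\big), \tag{5}$$
with $\sigma>0$ and $T$ invertible, both smooth. The devices of type $\frac12|y|^2$ are the unsaturated ones, and (1) holds for all of them.

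## 3. An Observer Based on the First Virtual Output

### 3.1 A relation that survives saturation

**Lemma 1.** For a single-path device,
$$\Lambda y=\alpha x,\qquad \alpha:=\frac{y^\top\Lambda y}{y^\top x}, \tag{6}$$
where $\alpha:=1$ if $y=0$. On compact sets of $(y,q)$ we have $c\le\alpha\le C$. ◁

*Proof.* Let $\rho=\frac12y^\top Ly$. Then $x=F'(\rho)Ly$ and $\Lambda=F'L+F''Lyy^\top L$. Since $y^\top x=\int_0^1y^\top\Lambda(ay,q)y\,da$, both $y^\top x$ and $y^\top\Lambda y$ lie between $c|y|^2$ and $C|y|^2$ on compact sets. In particular $F'>0$, and (6) holds with
$$\alpha=1+2\rho F''(\rho)/F'(\rho). \tag{7}$$
□□□

Hence (1) becomes $b^\top y=\alpha\,y_v^\top x$ with an unknown scalar $\alpha$. The magnitude of the flux is lost, but its direction is not: $y_v$ is parallel to $y$ exactly when $b$ is parallel to $x$. We therefore inject along the flux estimate, and correct the estimate with $y\wedge y_v$.

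### 3.2 Observer with steered injection

Let $s$ be a nonzero, piecewise continuous, 1-periodic function with zero mean. Let $S_0$ be its zero-mean primitive and put $S(t):=S_0(t/\varepsilon)$. The measured current is $y_m=y+\xi$. Given a nominal input $u_C$, we apply
$$u=u_C+s(t/\varepsilon)\,\hat x+\varepsilon S\,\dot{\hat x}. \tag{8}$$
The virtual output is estimated with the filter of [1],
$$Y(t)=y_m(t-\varepsilon)-\frac1{2\varepsilon}\int_{t-2\varepsilon}^ty_m(\tau)\,d\tau,\qquad \dot{\hat y}_v=\frac{\gamma_v}{\varepsilon}S\Big(\frac Y\varepsilon-S\hat y_v\Big), \tag{9}$$
where $\hat y_v$ is held constant for $t<2\varepsilon$. The observer is
$$\dot{\hat x}=u_C-Ry_m+\gamma K, \tag{10}$$
with a correction $K$ given below. Its right-hand side supplies the term $\dot{\hat x}$ in (8).

**Assumption 1.** For a constant $c_0$ independent of $\varepsilon$, the signals $x,\dot q,\ddot q,u_C,\dot u_C$ and the initial values $\hat x(0),\hat y_v(0)$ are bounded by $c_0$, and $|\xi|\le c_0\varepsilon^2$. ◁

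**Assumption 2.** There are $\Delta,\mu>0$, independent of $\varepsilon$, such that $\int_t^{t+\Delta}|x(\tau)\wedge v|^2d\tau\ge\mu|v|^2$ for all $t\geq 0$ and $v\in\mathbb R^n$. ◁

Assumption 2 says that the flux does not stay close to a line through the origin. Uniform rotation in one plane satisfies it for every $n$.

**Proposition 1.** Consider (2) and (8)–(10) under Assumption 1, with any $\gamma,\gamma_v>0$. Suppose that one of the following holds.

(a) The device is single-path, Assumption 2 holds, and $K=(y_m\wedge\hat y_v)\,\hat x$.

(b) The device is unsaturated and $K=y_m-\hat y_v$.

Then, for all sufficiently small $\varepsilon$,
$$|\hat x(t)-x(t)|\le C\exp(-ct)\,|\hat x(0)-x(0)|+C\varepsilon,\qquad t\ge0 .$$
◁

*Proof.* Set $\bar x:=x-\varepsilon S\hat x$. By (8), $\dot{\bar x}=u_C-Ry$ holds exactly. In this proof $\bar y:=h(\bar x,q)$, and $\Gamma$ and $\alpha$ are evaluated at the same point. Define
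$$e:=\hat x-\bar x,\qquad \tilde y_v:=\hat y_v-\Gamma\hat x .$$
Let $[0,t^*)$ be the maximal interval on which $|e|<|e(0)|+1$ and $|\tilde y_v|<|\tilde y_v(0)|+1$. All estimates below refer to this interval, with constants independent of $t^*$.

*The filter.* The signals $\hat x$ and $\hat y_v$ are $\mathcal O(1)$. So are, in turn, $\dot{\hat x}$, $u$, $\dot x$, $\dot y$ and $\ddot{\bar x}=\dot u_C-R\dot y$. Hence $\ddot{\bar y}$ and $\frac d{dt}(\Gamma\hat x)$ are $\mathcal O(1)$. Taylor's formula gives
$$y_m=\bar y+\varepsilon S\,\Gamma\hat x+\mathcal O(\varepsilon^2).$$
The mean of $\bar y$ over $[t-2\varepsilon,t]$ is $\bar y(t-\varepsilon)+\mathcal O(\varepsilon^2)$. The mean of $\varepsilon S\Gamma\hat x$ is $\mathcal O(\varepsilon^2)$, because $S$ has zero mean. Since $S(t-\varepsilon)=S(t)$, we get $Y=\varepsilon S\Gamma\hat x+\mathcal O(\varepsilon^2)$ for $t\ge2\varepsilon$. Therefore
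$$\dot{\tilde y}_v=-\frac{\gamma_v}\varepsilon S^2\tilde y_v+\mathcal O(1)$$
for $t\ge 2\varepsilon$, while $\dot{\tilde y}_v=\mathcal O(1)$ before that time. As $\int_0^1S_0^2>0$,
$$|\tilde y_v(t)|\le|\tilde y_v(0)|\min\{1,C\exp(-ct/\varepsilon)\}+C\varepsilon. \tag{11}$$

*The correction.* Let $\bar K$ be $K$ with $(y_m,\hat y_v)$ replaced by $(\bar y,\Gamma\hat x)$. By (11),
$$\dot e=\gamma\bar K+d,\qquad |d(t)|\le C\big(\varepsilon+\exp(-ct/\varepsilon)\big).$$
The integral of $|d|$ over any interval of fixed length is thus $\mathcal O(\varepsilon)$.

In case (a), Lemma 1 gives $\bar y=\alpha\Gamma\bar x$. Since $\bar x\wedge\hat x=\bar x\wedge e$, we have $\bar K=\alpha\,\Gamma(\bar x\wedge e)\Gamma(\bar x+e)$. The matrix $\Gamma(\bar x\wedge e)\Gamma$ is skew-symmetric, so
$$e^\top\bar K=-\alpha\big[(\bar x^\top\Gamma\bar x)(e^\top\Gamma e)-(\bar x^\top\Gamma e)^2\big].$$
Consequently,
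$$e^\top\bar K\le-c|\bar x\wedge e|^2,\qquad|\bar K|\le C|\bar x\wedge e|. \tag{12}$$

*Convergence.* By (12), $|e(\tau)|\le|e(t)|+C\varepsilon$ for $t\le\tau\le t+\Delta$. Let $[t,t+\Delta]\subset[0,t^*)$ and $\mathcal I:=\int_t^{t+\Delta}|\bar x\wedge e|^2d\tau$. On this window, (12) also gives
$$|e(\tau)-e(t)|\le C(\sqrt{\mathcal I}+\varepsilon),\qquad |e(t+\Delta)|^2\le|e(t)|^2-c\,\mathcal I+C\varepsilon|e(t)|+C\varepsilon^2 .$$
Since $\bar x=x+\mathcal O(\varepsilon)$, Assumption 2 and the first inequality yield
$$\frac\mu2|e(t)|^2\le\int_t^{t+\Delta}|\bar x(\tau)\wedge e(t)|^2d\tau\le C(\mathcal I+\varepsilon^2).$$
Substituting this in the second inequality and using Young's inequality, we obtain $|e(t+\Delta)|^2\le\kappa^2|e(t)|^2+C\varepsilon^2$, with $\kappa\in(0,1)$ independent of $\varepsilon$. Hence
$$|e(t)|\le\kappa^{\lfloor t/\Delta\rfloor}|e(0)|+C\varepsilon. \tag{13}$$
In case (b) we have $\bar K=-\Gamma e$, and (13) is immediate with $\Delta=1$.

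For small $\varepsilon$, (11) and (13) force $t^*=\infty$. The claim follows from $\hat x-x=e+\mathcal O(\varepsilon)$. □□□

### 3.3 Discussion

**R1** The only parameter of the device that enters (8)–(10) is $R$. The constant $c_0$ is arbitrary, so the result is semiglobal. The amplitude of $s$ is also arbitrary.

**R2** The observer of [1] requires a persistently exciting regressor built from $y_v$. With a constant direction $b$, this fails at standstill as soon as there are two windings. Case (b) removes the requirement without adding a probing signal.

## 4. Limits of the First Virtual Output

In this section we show that neither the single-path structure nor an excitation condition can be dropped from Proposition 1(a). This remains true when the observer knows the type of the device.

### 4.1 Indistinguishable devices

Let a device $H_1^*$ move along $q_1(t)$, and let $\bar y(t)$ be a bounded nominal current. A device $H_2^*$ with motion $q_2(t)$ is a *twin with offset $\eta\in\mathbb R^n$* if, for all $t$,
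$$\nabla H_2^*(\bar y,q_2)=\nabla H_1^*(\bar y,q_1)+\eta,\qquad\nabla^2H_2^*(\bar y,q_2)=\nabla^2H_1^*(\bar y,q_1). \tag{14}$$

**Lemma 2.** Apply the same input to a device and its twin, with $x_2(0)=x_1(0)+\eta$. If $y_1-\bar y=\mathcal O(\varepsilon)$ for all $t\ge 0$, then for small $\varepsilon$ and all $t\ge0$,
$$y_2-y_1=\mathcal O(\varepsilon^2),\qquad x_2-x_1=\eta+\mathcal O(\varepsilon^2).$$
◁

*Proof.* By (14), the maps $h_1(\cdot,q_1)$ and $h_2(\cdot+\eta,q_2)$ have the same value and Jacobian at $\nabla H_1^*(\bar y,q_1)$. This point is within $\mathcal O(\varepsilon)$ of $x_1$. With $e:=x_2-x_1-\eta$, it follows that
$$y_2-y_1=h_2(x_1+\eta+e,q_2)-h_2(x_1+\eta,q_2)+\mathcal O(\varepsilon^2).$$
Moreover, $\dot e=-R(y_2-y_1)$, and $\partial_xh_2\ge cI$ on compact sets. As long as $|e|\le1$,
$$\frac d{dt}\big(\tfrac12e^\top R^{-1}e\big)\le-c|e|^2+C\varepsilon^2|e|.$$
Since $e(0)=0$, we conclude that $e=\mathcal O(\varepsilon^2)$ for all time. □□□

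Consider any probing scheme that keeps the current within $\mathcal O(\varepsilon)$ of $\bar y$. It may use several signals and feedback. Run it on the first device without noise, and on the twin with the noise $\xi=y_1-y_2=\mathcal O(\varepsilon^2)$. The measurements, inputs and estimates coincide in the two runs. At each time, one of the two flux errors is therefore at least $|\eta|/2-\mathcal O(\varepsilon^2)$.

### 4.2 The converse result

**Proposition 2.** Let $W$ be a real-analytic co-energy.

(a) Suppose that $W$ is not single-path. Then there is a closed set $\Sigma\subset\mathbb R^n$ of measure zero with the following property. Take any device (5), motion $q(t)$ and current $\bar y(t)$ such that $T(q)\bar y$ stays in a compact subset of $\mathbb R^n\setminus\Sigma$. For every sufficiently small $\eta$, there is a twin of type $W$ with offset $\eta$.

(b) Suppose that $W$ is single-path and not quadratic. Then every device of type $W$, at rest with a constant current $\bar y\ne0$, has a twin of type $W$ that is at rest and has a nonzero offset. ◁

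The proof uses two functions of a triple $(y,x,\Lambda)$ with $y^\top x>0$ and $\Lambda=\Lambda^\top>0$:
$$\alpha=\frac{y^\top\Lambda y}{y^\top x},\qquad\beta=\frac{(y^\top\Lambda y)(x^\top\Lambda^{-1}x)}{(y^\top x)^2}-1 .$$
By the Cauchy–Schwarz inequality, $\beta\ge0$, with equality exactly when $x$ is parallel to $\Lambda y$. Composing with $\mathcal J(y):=(y,\nabla W(y),\nabla^2W(y))$, we also regard $\alpha$ and $\beta$ as analytic functions on $\mathbb R^n\setminus\{0\}$.

**Lemma 3.** If $W$ is analytic and $\nabla\alpha,\nabla\beta$ are linearly dependent at every $y\neq0$, then $W$ is single-path. ◁

*Proof.* A linear change of variables gives $\nabla^2W(0)=I$. Let $P_j$ be the homogeneous Taylor term of $W$ of degree $j$. If every $P_j$ is constant on the unit sphere, then $W$ is rotation invariant near the origin. By analyticity it is so everywhere, and $W$ is single-path.

Otherwise, let $m\ge3$ be the least degree for which $P_m$ is not constant on the sphere. Let $l\in[3,m]$ be the least degree above two with $P_l\ne0$. With $x=\nabla W$ and $\Lambda=\nabla^2W$, Euler's identity gives
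$$y^\top\Lambda y-y^\top x=l(l-2)P_l+\mathcal O(|y|^{l+1}),$$
$$x\wedge\Lambda y=\sum_{i,j\ge2}(j-1)\nabla P_i\wedge\nabla P_j=(m-2)\,y\wedge\nabla P_m+\mathcal O(|y|^{m+1}).$$
The second line uses that $\nabla P_j$ is parallel to $y$ for $j<m$.

Write $y=a\omega$ with $|\omega|=1$, and note that $\beta=|\Lambda^{-1/2}(x\wedge\Lambda y)\Lambda^{-1/2}|^2/(y^\top x)^2$. It follows that
$$\alpha-1=a^{l-2}A(a,\omega),\qquad\beta=a^{2m-4}B(a,\omega).$$
Here $A$ and $B$ are smooth up to $a=0$, where they equal
$$A_0=l(l-2)P_l(\omega),\qquad B_0=(m-2)^2|\omega\wedge\nabla P_m(\omega)|^2 .$$

Dependence of the gradients implies $\partial_a\alpha\;d_\omega\beta=\partial_a\beta\;d_\omega\alpha$. Dividing by $a^{l+2m-7}$ and letting $a\to0$, we get
$$(l-2)A_0\,dB_0=(2m-4)B_0\,dA_0 .$$
Thus $B_0^{\,l-2}/A_0^{\,2m-4}$ is locally constant wherever $A_0\ne0$.

Let $\omega_0$ maximize $|P_m|$ on the sphere. Then $B_0(\omega_0)=0$. Also $A_0(\omega_0)\ne0$, because either $l=m$ or $P_l$ is a nonzero constant on the sphere. Hence $B_0$ vanishes near $\omega_0$, which means that $P_m$ is constant on an open part of the sphere. The sphere is connected since $n\ge2$, so $P_m$ is constant on all of it. This is a contradiction. □□□

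*Proof of Proposition 2.* (a) Let $\Sigma$ consist of the origin and the points where $\nabla\alpha$ and $\nabla\beta$ are dependent. It is closed, and it has measure zero by Lemma 3 and analyticity.

The pairs $(\sigma,T)$ form a group of dimension $n^2+1$, which acts on triples by
$$(y,x,\Lambda)\mapsto(T^{-1}y,\ \sigma T^\top x,\ \sigma T^\top\Lambda T).$$
The action preserves $\alpha$ and $\beta$. It sends $\mathcal J(Ty)$ to $(y,G_y(\sigma,T))$, where $G_y(\sigma,T)$ is the pair formed by the gradient and the Hessian of $\sigma W(T\,\cdot)$ at $y$.

Fix $z\notin\Sigma$ and write $\mathcal J(z)=(z,x,\Lambda)$. Since $\beta\geq 0$ and $\nabla\beta(z)\ne0$, we have $\beta(z)>0$. So $z$ and $\Lambda^{-1}x$ are independent. A pair that fixes $\mathcal J(z)$ preserves $z^\top x$, whence $\sigma=1$. Its matrix $T$ is then $\Lambda$-orthogonal and fixes both $z$ and $\Lambda^{-1}x$. The stabilizer therefore has dimension $(n-2)(n-3)/2$, and the orbit has codimension
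$$2n+\tfrac12n(n+1)-(n^2+1)+\tfrac12(n-2)(n-3)=2 .$$

The differentials of $\alpha$ and $\beta$ vanish on the tangent space of the orbit, and they are independent on the image of $D\mathcal J(z)$. These two subspaces thus span the whole tangent space. Consequently, $(\sigma,T,y)\mapsto(y,G_y(\sigma,T))$ is a submersion at $(1,I,z)$. Equivalently, $M_z:=DG_z(1,I)$ is onto.

Now consider the equation
$$G_z\big((1,I)+M_z^\top\nu\big)=G_z(1,I)+(\zeta,0)$$
in the unknown $\nu$. The matrix $M_zM_z^\top$ is invertible. By the implicit function theorem there is a unique small solution, smooth in $(z,\zeta)$, for $z$ near the given compact set and $\zeta$ small. It defines a co-energy $W_{z,\zeta}=\sigma_{z,\zeta}W(T_{z,\zeta}\,\cdot)$ whose gradient at $z$ is $\nabla W(z)+\zeta$ and whose Hessian at $z$ is $\nabla^2W(z)$. Set
$$H_2^*(y,q_2):=\sigma(q)\,W_{z,\zeta}\big(T(q)y\big),\qquad q_2:=(q,z),\qquad\zeta:=\sigma(q)^{-1}T(q)^{-\top}\eta .$$
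This is a device of type $W$. Along the motion with $z(t)=T(q(t))\bar y(t)$, it satisfies (14).

(b) We may take $W=F(\frac12|y|^2)$. The function (7) tends to one as $\rho\to0$. It is not identically one, because $F''\not\equiv0$. So it is not constant on $\rho>0$.

Let $\Lambda$ and $\alpha_1$ be the values for the given device at $\bar y$. Choose $z\ne0$ with $\alpha_2:=\alpha(z)\ne\alpha_1$, and put
$$\sigma_2:=\frac{\bar y^\top\Lambda\bar y}{z^\top\nabla^2W(z)z}.$$
The length of $\bar y$ in the metric $\Lambda$ equals that of $z$ in the metric $\sigma_2\nabla^2W(z)$. Hence there is a matrix $T_2$ with $T_2\bar y=z$ and $\sigma_2T_2^\top\nabla^2W(z)T_2=\Lambda$. The co-energy $\sigma_2W(T_2\,\cdot)$ has Hessian $\Lambda$ at $\bar y$. By Lemma 1 its flux is $\Lambda\bar y/\alpha_2$, whereas the original flux is $\Lambda\bar y/\alpha_1$. □□□

### 4.3 Discussion

**R3** Rotation of the flux does not help in case (a). Take $z\notin\Sigma$ and $\sigma=1$, and let $T(q)$ be the rotation by the angle $q=t$ in a plane containing $\nabla W(z)$. For $\bar y=T^\top z$ the flux runs around a circle, as in a synchronous machine in steady state. Both devices satisfy Assumption 2. They even have the same motion, since $z$ is constant.

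For analytic types and measurement errors $\mathcal O(\varepsilon^2)$, Propositions 1 and 2 therefore give the following classification of flux observation.

| Type | Constant nonzero flux | All trajectories with Assumption 2 |
|---|---|---|
| Quadratic | possible | possible |
| Single-path, not quadratic | impossible | possible |
| Any other | impossible outside $\Sigma$ | impossible |

**R4** In case (a), the triples $(y,x,\Lambda)$ produced by devices of type $W$ form a set with nonempty interior. So no nontrivial analytic identity between flux, current and first virtual output, linear or not, holds for all of them. We make no claim about individual trajectories that meet $\Sigma$.

## 5. Virtual Outputs of Higher Order

The twins of Section 4 agree only to first order. We now show that further derivatives remove the ambiguity for every model (4). In Subsections 5.1 and 5.2 the position is frozen.

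### 5.1 One path

**Proposition 3.** For a single-path co-energy and $y\ne0$, let $\Lambda_1:=\sum_iy_i\,\partial\Lambda/\partial y_i$. Then
$$x=\left[1+\frac1{n-1}\left(\operatorname{tr}(\Lambda^{-1}\Lambda_1)-\frac{y^\top\Lambda_1y}{y^\top\Lambda y}\right)\right]^{-1}\Lambda y . \tag{15}$$
◁

*Proof.* Let $v^\top\Lambda y=0$. By Lemma 1 this is equivalent to $v^\top Ly=0$. Hence $v^\top\Lambda(ay)v=F'(a^2\rho)\,v^\top Lv$ for all $a$. Differentiating at $a=1$ and using (7), we get $v^\top\Lambda_1v=(\alpha-1)\,v^\top\Lambda v$.

Compute the trace in a $\Lambda$-orthonormal basis made of a multiple of $y$ and $n-1$ such vectors $v$. This shows that the bracket in (15) equals $\alpha$, and (6) concludes the proof. □□□

By Proposition 2(b), order two cannot be lowered.

### 5.2 Finitely many paths

**Proposition 4.** Let $r\ge1$.

(a) Let $k=6r^2-r$. If two functions of the form (4) have the same derivatives of orders $2,\dots,k+1$ at a point, then they have the same gradient there. Thus $\mathcal D_k$ determines the flux of every device with $r$ paths.

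(b) There are two co-energies with $r$ paths, each path convex, that have the same $\mathcal D_{4r-4}$ and different fluxes at some point. ◁

*Proof.* (a) Let $y_0$ be the point and $\eta$ the difference of the gradients. If $y_0=0$, both gradients vanish. Suppose then that $y_0\ne0$ and $\eta\ne0$. Choose $v$, not parallel to $y_0$, such that $\ell(\theta):=\eta^\top(y_0+\theta v)$ is not identically zero.

*Reduction to a plane.* For each of the $2r$ matrices $L$ involved, put
$$Q(\theta):=\frac{(y_0+\theta v)^\top L(y_0+\theta v)}{y_0^\top Ly_0}.$$
This real polynomial has degree two, has no real root, and satisfies $Q(0)=1$. Let $Q_1,\dots,Q_N$, with $N\le2r$, be the distinct polynomials so obtained. Their roots are simple. No two of them share a root, because one root determines such a polynomial.

Up to a constant, the difference of the two functions is $\eta^\top y+\mathcal O(|y-y_0|^{k+2})$. Substituting $y=e^\tau(y_0+\theta v)$ and collecting terms, we find smooth functions $f_j$ such that
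$$\sum_{j=1}^Nf_j\big(\tau+\tfrac12\log Q_j(\theta)\big)=e^\tau\ell(\theta)+\mathcal O\big((|\tau|+|\theta|)^{k+2}\big). \tag{16}$$
We shall construct a differential operator of order at most $k+1$ that annihilates the left-hand side at the origin, but not $e^\tau\ell$.

*A bound on vanishing orders.* The functions $\sqrt{Q_1},\dots,\sqrt{Q_N},\ell$ are linearly independent. Indeed, analytic continuation around a root of $Q_j$ changes the sign of $\sqrt{Q_j}$ and of no other. Their span therefore has a basis with distinct vanishing orders $m_0<\dots<m_N$ at $\theta=0$. Their Wronskian $w$ is not identically zero, and it vanishes at the origin to order at least $\sum_im_i-N(N+1)/2$.

Every derivative of $\sqrt{Q_j}$ of order at most $N$ is a polynomial times $Q_j^{1/2-N}$. Hence
$$w=p\prod_{j=1}^NQ_j^{1/2-N}$$
for a nonzero polynomial $p$.

To bound the degree of $p$, let $\theta\to+\infty$. Each of the $N+1$ functions is $\theta$ times a convergent power series in $1/\theta$. By elimination, the span has a basis whose $i$-th element is $\mathcal O(\theta^{1-i})$, for $i=0,\dots,N$. Each differentiation lowers the exponent by at least one. Thus $w=\mathcal O(\theta^{1-N^2})$, and
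$$\deg p\le1-N^2+N(2N-1)=N^2-N+1 .$$
The vanishing order of $w$ at the origin cannot exceed $\deg p$. It follows that
$$\sum_{i=0}^Nm_i\le\frac{3N^2-N+2}2\le6r^2-r+1=k+1. \tag{17}$$

*Elimination of the unknown curves.* For $0\le i\le N$ and $1\le j\le N$, define
$$M_{ij}(\lambda):=\partial_\theta^{m_i}\,Q_j(\theta)^{\lambda/2}\big|_{\theta=0}.$$
This is a polynomial in $\lambda$ of degree at most $m_i$. For every smooth $f$,
$$\partial_\theta^{m_i}f\big(\tau+\tfrac12\log Q_j\big)\big|_{\theta=0}=M_{ij}(\partial_\tau)f(\tau). \tag{18}$$
Indeed, by the chain rule the left-hand side is a constant-coefficient operator applied to $f$, and the choice $f(\tau)=e^{\lambda\tau}$ identifies it.

Complete $[M_{ij}]$ to a square matrix $M(\lambda)$ by appending the column with entries $\ell^{(m_i)}(0)$. The columns of $M(1)$ list the derivatives of orders $m_0,\dots,m_N$ of $\sqrt{Q_1},\dots,\sqrt{Q_N},\ell$ at the origin. In the basis with vanishing orders $m_i$, this matrix is triangular with nonzero diagonal. So $\det M(1)\ne0$.

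Let $C_i(\lambda)$ be the cofactors of the last column, and set
$$\mathcal P:=\sum_{i=0}^NC_i(\partial_\tau)\,\partial_\theta^{m_i}.$$
Since $\deg C_i\le\sum_{i'\ne i}m_{i'}$, the order of $\mathcal P$ is at most $k+1$ by (17).

Apply $\mathcal P$ to (16) at the origin. The remainder contributes zero. The left-hand side also gives zero, by (18) and the identities $\sum_iC_iM_{ij}=0$, which expand determinants with a repeated column. The remaining term gives
$$\sum_iC_i(1)\,\ell^{(m_i)}(0)=\det M(1)\ne0 .$$
This contradiction proves (a).

(b) Let $N=2r-1$ and write $y=(y_1,y')$. Put $\phi_j(y):=(y_1^2+j|y'|^2)^{1/2}$. Near $y_0=(1,0,\dots,0)$, expand $\phi_j$ in powers of $j|y'|^2$. The $N$-th finite difference in $j$ annihilates all powers below $N$, and $\phi_0=y_1$. Therefore
$$\sum_{j=1}^N(-1)^{j-1}\binom Nj\phi_j(y)=y_1+\mathcal O(|y'|^{2N}). \tag{19}$$

Take a smooth, even, convex function $\psi$ that is a quadratic polynomial near zero and satisfies $\psi(a)=|a|$ for $|a|\ge\frac12$. With sums over $1\le j\le N$, define
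$$W_1:=\tfrac12|y|^2+\sum_{j\text{ odd}}\binom Nj\psi(\phi_j),\qquad W_2:=\tfrac12|y|^2+\sum_{j\text{ even}}\binom Nj\psi(\phi_j).$$
Both are co-energies with $r$ convex paths. In $W_1$, the quadratic term merges with the term $j=1$ because $\phi_1=|y|$. By (19), their gradients at $y_0$ differ by $y_0$, while their derivatives of orders $2,\dots,4r-3$ agree. □□□

### 5.3 Estimation from the terminal signals

We now recover $\mathcal D_k$ by a local polynomial fit; see [3] for a different way to demodulate higher-order terms. Apply $u=u_C+\mathbf S'(t/\varepsilon)$, where
$$\mathbf S_i(\theta):=\cos\big(2\pi(k+1)^{i-1}\theta\big),\qquad i=1,\dots,n .$$
For $t\ge\varepsilon$ and $\theta\in[-1,0]$, form the known signal
$$\chi(\theta):=\frac1\varepsilon\int_t^{t+\varepsilon\theta}(u-Ry_m)\,d\tau .$$
Fit $y_m(t+\varepsilon\theta)$, by least squares on $[-1,0]$, with a polynomial of total degree $k$ in $(\theta,\chi(\theta))$. For a multi-index $\nu$, estimate $\partial_x^\nu h$ by $\nu!\,\varepsilon^{-|\nu|}$ times the coefficient of $\chi^\nu$. Let $\hat{\mathcal D}_k$ be the corresponding value of (3).

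**Proposition 5.** Assume that $x$, $u_C$, $\dot u_C$ and the first $k+1$ derivatives of $q$ are $\mathcal O(1)$, and that $\xi=\mathcal O(\varepsilon^{k+1})$. Then $\hat{\mathcal D}_k=\mathcal D_k+\mathcal O(\varepsilon)$ for small $\varepsilon$ and all $t\ge\varepsilon$. Moreover:

(a) For a single-path device and $k=2$, formula (15) evaluated at $\hat{\mathcal D}_2$ (and set to zero at zero current) gives the flux with error $\mathcal O(\varepsilon)$.

(b) Let the device have $r$ paths and $k=6r^2-r$. Suppose that a bound is known for $|y|$, $|L_j|$, $|L_j^{-1}|$ and the values $|F_j^{(i)}(\frac12y^\top L_jy)|$, $1\le i\le k+1$. Then the flux can be estimated from $\hat{\mathcal D}_k$ with error $\mathcal O(\varepsilon^\vartheta)$, for some $\vartheta>0$. ◁

*Proof.* The products $\mathbf S^\nu$ with $|\nu|\le k$ are trigonometric polynomials with distinct highest frequencies $\sum_i\nu_i(k+1)^{i-1}$. Hence the functions $\theta^j\mathbf S^\nu(\varphi+\theta)$ are linearly independent on $\mathbb R$ for every phase $\varphi$. By analyticity they are independent on $[-1,0]$.

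The signal $v:=u_C-Ry$ and its derivative are $\mathcal O(1)$. So, with $\varphi=t/\varepsilon$,
$$\chi(\theta)=\mathbf S(\varphi+\theta)-\mathbf S(\varphi)+\theta v(t)+\mathcal O(\varepsilon).$$
Up to $\mathcal O(\varepsilon)$, the pair $(\theta,\chi)$ is thus an invertible affine image of $(\theta,\mathbf S(\varphi+\theta))$. The parameters $(\varphi\bmod 1,v)$ range over a compact set. Therefore the Gram matrix of the fit is uniformly positive definite for small $\varepsilon$.

On the other hand,
$$y_m(t+\varepsilon\theta)=h\big(x(t)+\varepsilon\chi(\theta),\,q(t+\varepsilon\theta)\big)+\mathcal O(\varepsilon^{k+1}).$$
The first term differs by $\mathcal O(\varepsilon^{k+1})$ from its Taylor polynomial of degree $k$ in $(\theta,\chi)$. The fitted coefficient of $\chi^\nu$ is consequently $\varepsilon^{|\nu|}\partial_x^\nu h/\nu!+\mathcal O(\varepsilon^{k+1})$. This proves the first claim.

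(a) Regard $y$, $\Lambda$ and $\nabla^3H^*$ as independent variables. The quotient inside (15) is positively homogeneous of degree one in $y$ and smooth for $y\ne0$. It therefore extends to a locally Lipschitz function. At the true data the bracket equals $\alpha\ge c$. So (15) is uniformly Lipschitz near these data.

(b) Collect $y$, the matrices $L_j$ and the numbers $F_j^{(i)}(\frac12y^\top L_jy)$ in a vector $\pi$. The known bound confines $\pi$ to a compact semialgebraic set. Both $x(\pi)$ and $\mathcal D_k(\pi)$ are polynomial. Proposition 4(a), which does not require convexity, shows that $\mathcal D_k(\pi)=\mathcal D_k(\pi')$ implies $x(\pi)=x(\pi')$.

We use the Łojasiewicz inequality [15, Corollary 2.6.7]: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\vartheta$ for some $\vartheta>0$. It gives
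$$|x(\pi)-x(\pi')|\le C\,|\mathcal D_k(\pi)-\mathcal D_k(\pi')|^\vartheta .$$
Let $\hat\pi$ minimize $|\mathcal D_k(\cdot)-\hat{\mathcal D}_k|$ on the set. Then $\mathcal D_k(\hat\pi)-\mathcal D_k(\pi)=\mathcal O(\varepsilon)$, and $x(\hat\pi)$ is the required estimate. □□□

### 5.4 Discussion

**R5** Paths of rank one cannot be admitted. Suppose that $a^\top y\ne0$, and add to the co-energy the term $\psi(a^\top y/\delta)$, with $\psi$ as above and $\delta>0$ small. Near the operating point this term is linear. It shifts the flux along $a$ and changes no virtual output. Hence Proposition 4(a) fails for networks of scalar flux tubes with unknown curves, and for a single coil such as that of the levitated ball in [1]. On the other hand, its proof covers matrices $L_j\ge0$ of rank at least two with $L_jy_0\ne0$. For a generic $v$, these are positive definite on the plane used there.

**R6** For a single path, the second harmonic restores a *linear* regression with one fixed direction $b$. Let $y_w:=\partial_x^2h[b,b]$. After rescaling $L$, we have $h(x+ab)=g(a)L^{-1}(x+ab)$ with a scalar function $g$ and $g(0)=1$. Differentiation gives $y\wedge y_w=2g'(0)\,y\wedge y_v$ and $y_v^\top x-b^\top y=g'(0)\,y^\top x$. Eliminating $g'(0)$, we obtain
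$$2\,(y\wedge y_v)\,(y_v^\top x-b^\top y)=(y\wedge y_w)\;y^\top x .$$
This extends (1), and it contains no magnetic parameter.

**R7** The hypothesis on $q$ in Proposition 5 is natural for $k=2$, because the electromagnetic force has a bounded derivative. For $k\ge3$ it essentially requires a clamped or externally imposed motion. The noise requirement also becomes severe as $k$ grows. Part (b) is therefore a statement about what can be determined, not a practical design.

## 6. Examples

### 6.1 Reluctance machine with one saturation factor

Let $n=2$ and $L(q)=U(q)\operatorname{diag}(L_d,L_q)U(q)^\top$, where $U(q)$ is the rotation by the rotor angle. In normalized units, take $F(\rho)=\rho/8+\sqrt{1+2\rho}$.

At the operating point $y^\top Ly=3$, formula (7) gives $\alpha=2/5$. Solving the unsaturated regression (1) with two probing directions would thus return $40\%$ of the true flux.

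In steady rotation at speed $\omega\neq0$, Assumption 2 holds with $\Delta=2\pi/|\omega|$, and Proposition 1(a) removes this bias. At standstill we use (15). In coordinates where $L=I$ and $y$ lies on the first axis, $\Lambda=\operatorname{diag}(\frac14,\frac58)$ and $(\Lambda_1)_{22}=-\frac38$. The bracket in (15) is $1-\frac35=\frac25$, as required.

### 6.2 Unknown leakage

Let $W(y)=\frac12y^\top L_\ell\,y+\sqrt{1+y^\top L_my}$, where the leakage matrix $L_\ell>0$ is not proportional to $L_m>0$. The quartic Taylor term $-\frac18(y^\top L_my)^2$ is not a function of the quadratic term $\frac12y^\top(L_\ell+L_m)y$. So $W$ is not single-path.

By Proposition 2(a), the first virtual output leaves the flux of a device of this type undetermined in steady rotation, at almost every operating point. However, $W$ has two paths. By Proposition 4(a), the virtual outputs up to order 22 determine the flux, even when both matrices and the curve are unknown.

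## 7. Conclusions

The regression of [1] finds the flux without knowing the inductances. We have shown that, with two or more windings and finitely many paths of full rank, the saturation curves are not needed either. For one path, the first virtual output suffices while the flux turns, and the second suffices always. Among analytic laws with unknown geometry and scale, the first of these properties characterizes the single-path model.

The following questions remain open.

- The least sufficient order for $r\ge2$ paths lies between $4r-3$ and $6r^2-r$. We do not know whether it is linear in $r$.
- We do not know whether Proposition 2(a) holds without analyticity, or whether $\vartheta=1$ can be achieved in Proposition 5(b).
- The results are theoretical. The accuracy of (10) and (15) on real machines, which are only approximately single-path, has yet to be tested.
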